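# Optimal Sample Size for Center-Outward q-Dominance: Sharp Uniform Bounds for Empirical Quantile Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

Center-outward $q$-dominance ranks distributions on $\mathbb R^d$ by comparing their optimal transport quantile maps point by point. Van der Laag, Wang, Bäck and Fan gave a sample size at which dominance by a margin $\Delta$ is detected with probability $1-\delta$, assuming bi-Lipschitz maps. It has order at least $(\delta^2\Delta^{d+2})^{-\max(2,d/2)}$. Under the same assumption, we show that the sample size needed to control both Type I and Type II errors has exact order
$$\Delta^{-2}\log\frac1\Delta\,\log\frac1{\Delta\delta}\quad(d=2),\qquad \Delta^{-d}\log\frac1{\Delta\delta}\quad(d\ge3).$$
The original test attains this for $d=2$, and the same test on a finer grid attains it for every $d$. No test does better. The proof shows that the unregularized empirical quantile map converges uniformly on the closed ball at the minimax rate, which is $(\log n)/\sqrt n$ for $d=2$ and $((\log n)/n)^{1/d}$ for $d\ge3$.

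## 1 Introduction

When objectives are noisy, a candidate solution is a distribution on $\mathbb R^d$, and each draw from it costs an evaluation. Van der Laag et al. (2025) compare candidates by *center-outward $q$-dominance*, a sufficient condition for strong first-order stochastic dominance (FSD) when it holds at all quantiles. Their finite-sample result, Theorem 6, gives a threshold beyond which population dominance passes to the samples. The threshold is polynomial in $1/\delta$, and its exponent in $1/\Delta$ is quadratic in $d$. It also involves the Lipschitz constant of an interpolant of the sample, and it concerns Type I error only.

One badly matched point can overturn the test, so the relevant quantity is the *largest* error of the empirical quantile map. Earlier analyses of this map follow four lines:

- **Consistency:** uniform convergence without a rate (Chernozhukov et al. 2017; Hallin et al. 2021).
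- **Mean-square bounds:** sharp $L^2$ rates (Manole et al. 2024). Converting these to uniform bounds, as in Ghosal and Sen (2022), takes a $(d+2)$-th root and leaves $n^{-2/(d(d+2))}$ in high dimension.
- **Linearized matching:** sharp local control of the displacement for uniform points on the torus (Goldman, Huesmann and Otto 2021, 2023), following Caracciolo et al. (2014) and Ambrosio, Stra and Trevisan (2019).
- **Potential bounds:** nearly sharp $L^1$ rates for the empirical potential, when the true potential is $C^{3,\alpha}$ and the reference density is smooth (González-Sanz, Mordant and Sheng 2026).

Rioux et al. (2024) and Light (2026) study other relaxations of FSD, and their guarantees do not cover $q$-dominance.

We prove the sharp uniform bound assuming only that the quantile map is bi-Lipschitz (Theorem 1). It holds up to the boundary, and at the origin, where the reference density is singular. We deduce a threshold for both error types (Theorem 2) and prove a matching lower bound (Theorem 3). To our knowledge, no uniform bound with the exponent $1/d$ was known under this assumption.

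Like González-Sanz, Mordant and Sheng, we test the error of the potential against solutions of the linearized Monge–Ampère equation. Here the coefficients of that equation are merely measurable, so Schauder theory is unavailable. The main observation is that, because they come from a Hessian, the *flux* of a solution still has a square-integrable derivative. This rests on a classical identity (Grisvard 1985), which also underlies displacement convexity (McCann 1997). Our use of it was suggested by the regularity-free stability theorem of OpenAI (2026). In the plane, interior gradient bounds with measurable coefficients go back to Morrey and Nirenberg; see also Wang and Zhou (2026).

## 2 Background

### 2.1 Optimal Couplings

Throughout, $d\ge2$, $\mathbb B$ is the closed unit ball, and $|\cdot|$ is the Euclidean or Frobenius norm. A coupling is *optimal* if it minimizes the mean squared distance. We write $W_\infty(\mu,\mu')\le h$ if some coupling of $\mu$ and $\mu'$ moves almost every point by at most $h$.

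Let $\pi$ be an optimal coupling of a probability measure on $\mathbb B$ with $P_n=\frac1n\sum_i\delta_{X_i}$. By Kantorovich duality (Villani 2009, Theorem 5.10), there is a function
$$\widehat\psi(x)=\max_i\,(x\cdot X_i-c_i)\quad\text{with}\quad y\in\partial\widehat\psi(g)\ \text{ for all }(g,y)\in\operatorname{spt}\pi. \tag{1}$$

### 2.2 Stochastic Dominance

Vector inequalities are coordinatewise. A law $P_1$ dominates $P_2$ in the sense of strong FSD if $\int u\,dP_1\ge\int u\,dP_2$ for all bounded non-decreasing Borel $u$. A coupling with $X\ge Y$ almost surely is sufficient for this.

## 3 Center-Outward Ranks and Signs

### 3.1 Theoretical Definition

Let $U_d$ be the law on $\mathbb B$ with independent uniform radius and uniform direction. Its density is proportional to $|x|^{1-d}$. The *center-outward quantile map* of $P$ is the gradient $Q=\nabla\psi$ of a convex function that pushes $U_d$ to $P$ (Hallin et al. 2021).

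**Definition 1.** For $L\ge1$, the class $\mathcal Q_L$ consists of the laws whose quantile map satisfies
$$L^{-1}|x-y|\le|Q(x)-Q(y)|\le L|x-y|\qquad(x,y\in\mathbb B).$$

This is the assumption of van der Laag et al. It implies $L^{-1}I\le D^2\psi\le LI$ almost everywhere.

### 3.2 Empirical Estimation

The augmented grid of Hallin et al. has $N=n_Rn_S+n_0$ points. These are the points $\frac{j}{n_R+1}u_k$, for $1\le j\le n_R$ and unit vectors $u_1,\dots,u_{n_S}$, and $n_0<\min(n_R,n_S)$ copies of the origin.

We make the usual requirement of "regular" directions precise. The sphere must split into $n_S$ cells of equal measure and diameter at most $An_S^{-1/(d-1)}$, with $u_k$ in the $k$-th cell. Such partitions exist with $A=A(d)$ (Leopardi 2009). The *mesh* of the grid is
$$h=2/n_R+An_S^{-1/(d-1)}.$$

**Lemma 1.** The uniform law $\mu$ on the grid satisfies $W_\infty(\mu,U_d)\le h$. If $1/(n_R+1)\le q\le1$, every point of $q\mathbb B$ is within $h$ of a grid point in $q\mathbb B$.

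*Proof.* Send the radii below $p=n_0/N<1/n_R$ to $0$. Split $[p,1]$ into $n_R$ equal intervals and send the $j$-th to $j/(n_R+1)$. No radius moves by more than $2/n_R$. Send each direction to the $u_k$ of its cell. For the second claim, round the radius down to a positive grid radius, or up to the first one if there is none below. ∎

We allow $N\neq n$. Given an optimal coupling $\pi$ of $\mu$ and $P_n$, put
$$\widehat Q(g)=\{y:(g,y)\in\operatorname{spt}\pi\}.$$
For $N=n$, an optimal assignment gives the usual empirical quantile map. Taking $\mu=U_d$ gives the semi-discrete map.

For $\varepsilon,\delta\in(0,\frac12]$, define
$$\lambda(\varepsilon)=\begin{cases}\log(1/\varepsilon),&d=2,\\1,&d\ge3,\end{cases}\qquad n_d(\varepsilon,\delta)=\frac{\lambda(\varepsilon)}{\varepsilon^{d}}\log\frac1{\varepsilon\delta},\qquad h_d(\varepsilon)=\begin{cases}\varepsilon/\log(1/\varepsilon),&d=2,\\ \varepsilon^{3/2},&d=3,\\ \varepsilon^2,&d\ge4.\end{cases}$$

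**Theorem 1.** There are $c,C>0$, depending only on $d$ and $L$, with the following property. Let $X_1,\dots,X_n$ be i.i.d. from $P\in\mathcal Q_L$, with $n\ge Cn_d(\varepsilon,\delta)$. With probability at least $1-\delta$, for every probability measure $\mu$ on $\mathbb B$ with $W_\infty(\mu,U_d)\le c\,h_d(\varepsilon)$ and every optimal coupling $\pi$ of $\mu$ and $P_n$,
$$|Q^{-1}(y)-g|\le\varepsilon\quad\text{and}\quad|y-Q(g)|\le L\varepsilon\qquad\text{for all }(g,y)\in\operatorname{spt}\pi .$$
If $DQ$ is Hölder continuous, $h_d(\varepsilon)$ may be replaced by $\varepsilon/\log(1/\varepsilon)$ in every dimension. The constants then also depend on the Hölder exponent and norm.

The proof is in Appendix A. Taking $\mu=U_d$ gives the rates stated in the abstract.

## 4 Center-Outward Dominance Relation

### 4.1 Theoretical Properties

For $P_1,P_2\in\mathcal Q_L$ and $q\in[0,1]$, define the *margin*
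$$M_q=\min_{|x|\le q}\ \min_{k\le d}\ \big(Q_1(x)-Q_2(x)\big)_k .$$
The relation $P_1\succeq_qP_2$ of van der Laag et al. means $M_q\ge0$. As they show, $M_1\ge0$ implies strong FSD, through the coupling $(Q_1(Z),Q_2(Z))$ with $Z\sim U_d$.

### 4.2 Empirical Test

Take independent samples $X^{(n)}$ from $P_1$ and $Y^{(n)}$ from $P_2$, and a common grid.

**Definition 2.** We write $X^{(n)}\succeq_qY^{(n)}$ if $x\ge y$ for all grid points $g$ with $|g|\le q$, all $x\in\widehat Q_1(g)$ and all $y\in\widehat Q_2(g)$.

For $N=n$ this is the original test. Any guarantee needs a positive margin: when $P_1=P_2$, symmetry shows that dominance on the whole grid has probability at most $1/2$. The earlier threshold is likewise finite only when $M_1>0$.

**Theorem 2.** There are $c,C>0$, depending only on $d$ and $L$, with the following property. Let $P_1,P_2\in\mathcal Q_L$ and $\Delta,\delta\in(0,\frac12]$. Suppose that the mesh is at most $c\,h_d(\Delta)$ and that $n\ge Cn_d(\Delta,\delta)$. Then, with probability at least $1-\delta$, for all $q\in[0,1]$ simultaneously:

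1. if $M_q\ge\Delta$, then $X^{(n)}\succeq_qY^{(n)}$;
2. if $M_q\le-\Delta$ and $q\ge1/(n_R+1)$, then $X^{(n)}\not\succeq_qY^{(n)}$.

*Proof.* Apply Theorem 1 to each sample with $\varepsilon=\Delta/(8L)$ and $\delta/2$. Every element of $\widehat Q_i(g)$ is then within $\Delta/8$ of $Q_i(g)$, which gives the first claim.

For the second, choose $c$ so that $h\le\Delta/(8L)$. By Lemma 1, some coordinate of $Q_1-Q_2$ is at most $-3\Delta/4$ at a grid point of $q\mathbb B$. The empirical difference there is at most $-\Delta/2$. ∎

**Corollary 1.** The conclusions of Theorem 2 hold in each case below, with $C$ depending also on $A$ and, in the first case, on $\theta$.

1. *Original grid:* $N=n$, $n_R\ge n^\theta/2$ and $n_S\ge n^{1-\theta}/2$ for any $\theta\in(0,1)$, and
$$n\ge C\max\Big\{n_d(\Delta,\delta),\ h_d(\Delta)^{-\max\{1/\theta,\,(d-1)/(1-\theta)\}}\Big\}.$$
2. *Finer grid:* $n_R\ge n^{2/d}$, $n_S\ge n^{2(d-1)/d}$ and $n\ge Cn_d(\Delta,\delta)$.

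*Proof.* Substitute into the formula for the mesh. In the second case, use $h\le(2+A)n^{-2/d}$ and $h_d(\Delta)\ge\Delta^2$. ∎

The finer grid has about $n^2$ points. It needs no further evaluations and no knowledge of $\Delta$ or $L$.

The table compares orders of magnitude at $\theta=1/d$, with $\ell=\log\frac1{\Delta\delta}$. In the earlier threshold we treat the sample-dependent Lipschitz constant as bounded and drop a logarithm at $d=4$.

| $d$ | van der Laag et al. | Original grid | Finer grid |
|---|---|---|---|
| $2$ | $\delta^{-4}\Delta^{-8}$ | $\Delta^{-2}\ell\log(1/\Delta)$ | $\Delta^{-2}\ell\log(1/\Delta)$ |
| $3$ | $\delta^{-4}\Delta^{-10}$ | $\Delta^{-3}\ell+\Delta^{-9/2}$ | $\Delta^{-3}\ell$ |
| $\ge4$ | $\delta^{-d}\Delta^{-d(d+2)/2}$ | $\Delta^{-d}\ell+\Delta^{-2d}$ | $\Delta^{-d}\ell$ |

If $DQ_1$ and $DQ_2$ are Hölder continuous, the additional term for the original grid drops to $\Delta^{-d}\log^d(1/\Delta)$. The last column cannot be improved.

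**Theorem 3.** Let $L>1$ and $q\in(0,1]$. There is $c=c(d,L,q)>0$ such that the following holds for $0<\Delta\le c$ and $0<\delta\le1/4$. Suppose that a test based on $n$ draws from each of $P_1,P_2\in\mathcal Q_L$ accepts with probability at least $1-\delta$ whenever $M_q\ge\Delta$, and rejects with probability at least $1-\delta$ whenever $M_q\le-\Delta$. Then $n\ge c\,n_d(\Delta,\delta)$.

The proof is in Appendix B. Any estimator of $Q$ with uniform error below $\Delta/2$ yields such a test, so the sample size in Theorem 1 is also optimal.

## 5 Conclusion

For bi-Lipschitz quantile maps, deciding $q$-dominance takes a sample of order exactly $n_d(\Delta,\delta)$, and one optimal coupling per distribution suffices.

Three limitations remain. We have not computed the constants. For $d\ge3$, we have not shown that the optimal order is attained with $N=n$. Finally, we keep the bi-Lipschitz assumption, which forces bounded support and a density that is unbounded near $Q(0)$.

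## Appendix A. Proof of Theorem 1

Sections A.1–A.3 construct test functions from the linearized equation. Section A.4 controls their empirical means. Section A.5 shows that a large displacement is then impossible.

### A.1 Notation and Standard Estimates

Write $\rho=U_d$ and $H=D^2\psi$. Constants in $\lesssim$ and $\asymp$ depend only on $d$ and $L$. For $x\in\mathbb B$, let
$$B(x,t)=\{y\in\mathbb B:|y-x|<t\},\quad V(x,t)=\rho(B(x,t)),\quad [u]_{x,t}^2=\frac1{V(x,t)}\int_{B(x,t)}|u|^2d\rho .$$
Let $u_{x,t}$ be the $\rho$-mean of $u$ on $B(x,t)$, and $\|\cdot\|_2$ the norm of $L^2(\rho)$. We have
$$V(x,t)\asymp t^d(|x|+t)^{1-d}\gtrsim t^d\qquad(t\le8).$$
Hence $V(x,t')\lesssim(t'/t)^dV(x,t)$ for all $t\le t'$. We use this doubling property freely. By covering, it gives $\sup_x[u]_{x,t'}\lesssim\sup_x[u]_{x,t}$ whenever $t'\gtrsim t$.

Call $B(x,t)$ *plain* if $t\le|x|/2$. On a plain ball the density of $\rho$ varies by a bounded factor.

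Let $\mathcal H$ be the space of $u\in W^{1,1}(\mathbb B)$ with $u,\nabla u\in L^2(\rho)$. On every ball we have the Poincaré inequality
$$[u-u_{x,t}]_{x,t}\lesssim t[\nabla u]_{x,t}. \tag{2}$$
Indeed, on the convex set $B(x,t)$, the deviation of $u$ from its Lebesgue mean is $\lesssim t$ times the maximal function of $|\nabla u|1_{B(x,t)}$ (Gilbarg and Trudinger 2001, Lemma 7.16). The maximal operator is bounded on $L^2$ with the $A_2$ weight $|x|^{1-d}$ (Muckenhoupt 1972).

Put $\mathcal E(u,\zeta)=\int H^{-1}\nabla u\cdot\nabla\zeta\,d\rho$. We say that $u\in\mathcal H$ *has source $f$ in $B(x,t)$* if $f$ is bounded and $\mathcal E(u,\zeta)=\int f\zeta\,d\rho$ for all $\zeta\in\mathcal H$ vanishing outside a smaller concentric ball. The *flux* of $u$ is $b=H^{-1}\nabla u$. In local estimates, $\|f\|_\infty$ is taken over the ball in question.

Testing with $\eta^2u$, for a cutoff $\eta$, gives Caccioppoli's inequality
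$$[\nabla u]_{x,t/2}\lesssim t^{-1}[u]_{x,t}+t\|f\|_\infty. \tag{3}$$

On a plain ball the equation is uniformly elliptic. The De Giorgi–Nash–Moser theorem (Han and Lin 2011, Chapter 4) applies, after even reflection across the unit sphere where needed. It says that $u$ is continuous and that, for some $\alpha_0=\alpha_0(d,L)\in(0,1)$,
$$\sup_{B(x,t/2)}|u|\lesssim|u|_{x,t}+t^2\|f\|_\infty, \tag{4}$$
$$[\nabla u]_{x,r}\lesssim(r/t)^{\alpha_0-1}[\nabla u]_{x,t}\qquad(r\le t,\ f=0). \tag{5}$$

On an arbitrary ball with $t\le2$, it follows that $u$ is continuous and
$$\operatorname{osc}_{B(x,t/2)}u\lesssim t[\nabla u]_{x,t}+t^2\|f\|_\infty. \tag{6}$$
For plain balls this follows from (2) and (4). For $x=0$, cover the connected shell $\{k/2\le|y|\le k\}$, $k\le t/2$, by boundedly many halves of plain balls. The oscillation on the shell is $\lesssim\sqrt{kt}\,[\nabla u]_{0,t}+k^2\|f\|_\infty$, and we sum over dyadic $k$. In general, cover $B(x,t/2)$ by boundedly many balls $B(y,t/64)$ with $|y|\ge t/16$, together with $B(0,t/16)$ if needed.

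### A.2 Regularity of the Flux

Until the end of A.3 we assume that $\psi$ is smooth on $\mathbb B$. No constant depends on this smoothness.

**Lemma 2.** If $\xi\in W^{1,2}(\mathbb B;\mathbb R^d)$ is tangent to the unit sphere, then
$$\int|D\xi|^2dx\lesssim\int(\operatorname{div}\xi)^2+|HD\xi-(HD\xi)^{T}|^2\,dx .$$

*Proof.* The matrix $S=H^{-1/2}(HD\xi)H^{-1/2}$ is similar to $D\xi$, and $|S|^2=\operatorname{tr}(S^2)+\frac12|S-S^T|^2$. Therefore
$$L^{-2}|D\xi|^2\le\operatorname{tr}\big((D\xi)^2\big)+\tfrac12L^2|HD\xi-(HD\xi)^T|^2 .$$
The divergence theorem, applied to $\xi\operatorname{div}\xi-(\xi\cdot\nabla)\xi$, gives
$$\int(\operatorname{div}\xi)^2-\operatorname{tr}\big((D\xi)^2\big)\,dx=\int_{\partial\mathbb B}|\xi|^2\ge0 .$$
For $W^{1,2}$ fields this identity is Theorem 3.1.1.1 of Grisvard (1985). Combining the two displays proves the lemma. ∎

**Lemma 3.** Let $u$ have source $f$ and flux $b$ in a plain ball $B(x,R)$. Then
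$$[Db]_{x,R/2}\lesssim R^{-1}[b]_{x,R}+\|f\|_\infty. \tag{7}$$
If $f=0$, then
$$[b]_{x,r}\lesssim(r/R)^{\alpha-1}[b]_{x,R}\qquad(r\le R), \tag{8}$$
where $\alpha=\alpha(d,L)$ equals $1$ for $d=2$ and satisfies $\max(0,2-d/2)<\alpha<1$ for $d\ge3$.

*Proof.* Since $H$ is smooth, $b$ is locally $W^{1,2}$ in $B(x,R)$ and tangent to the sphere. The equation reads
$$\operatorname{div}b(z)=-f(z)+(d-1)\,b(z)\cdot z/|z|^2 ,$$
so $|\operatorname{div}b|\lesssim|f|+|b|/R$. Differentiating $Hb=\nabla u$ gives
$$(HDb)_{ij}=\partial_{ij}u-\sum_k b_k\,\partial_{ijk}\psi,$$
which is symmetric in $i,j$. Lemma 2 with $\xi=\eta b$, for a cutoff $\eta$, now gives (7).

For $d\ge4$, (8) is (5). For $d=2,3$ we use Widman's (1971) hole-filling method. Put
$$I(y,k)=\int_{B(y,k)}|Db|^2dz,\qquad\Phi=R^{d-2}[b]_{x,R}^2 .$$
Let $t\le R/16$. Take $(y,k)=(x,t)$ if $|x|\le1-2t$, and $(y,k)=(x/|x|,3t)$ otherwise. Then $B(x,t)\subset B(y,k)$ and $B(y,2k)\subset B(x,8t)$. After rescaling, $G=B(y,2k)\setminus B(y,k)$ is an annulus in the first case, and is uniformly bi-Lipschitz to a half-annulus in the second.

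Let $p$ be the Lebesgue mean of $b$ on $G$. Put $\bar p(z)=p$ in the first case and $\bar p(z)=p-(p\cdot z)z$ in the second. In the second case $\bar p$ is tangent to the sphere, $b\cdot z$ vanishes on the sphere, and
$$b-\bar p=(b-p)-((b-p)\cdot z)z+(b\cdot z)z .$$
The Poincaré inequalities for zero mean and for zero trace give, in both cases,
$$k^{-2}\int_G|b-\bar p|^2+\int_{B(y,2k)}|D\bar p|^2\lesssim\int_G|Db|^2+|b|^2 .$$

Apply Lemma 2 to $\eta(b-\bar p)$, where $\eta=1$ on $B(y,k)$ and $\eta$ is supported in $B(y,2k)$. We obtain
$$I(y,k)\le C\big(I(y,2k)-I(y,k)\big)+CR^{-2}\int_{B(x,8t)}|b|^2 .$$
The last term is $\lesssim(t/R)^{d/2}\Phi$, by Hölder's inequality, (7), and the embedding $W^{1,2}\subset L^4$ on $B(x,R/2)$. Hence
$$I(x,t)\le\tfrac{C}{C+1}I(x,8t)+C'(t/R)^{d/2}\Phi .$$
Iterating from $I(x,R/2)\lesssim\Phi$ gives $I(x,t)\lesssim(t/R)^{2\gamma}\Phi$ for $t\le R/2$, with some $\gamma\in(0,\frac12)$. By (2),
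$$[b]_{x,t/2}\le[b]_{x,t}+C(t/R)^{1-d/2+\gamma}[b]_{x,R}.$$
Summing over dyadic $t$ gives (8), with $\alpha=1$ for $d=2$ and $\alpha=\frac12+\gamma$ for $d=3$. ∎

### A.3 Test Functions

For $a\in\mathbb B$ and $r\le\frac12$, a *dipole at $(a,r)$* is a function $f$ with
$$\int f\,d\rho=0,\qquad|f|\le 1_{B(a,r)}/V(a,r).$$
By (2) and the Lax–Milgram theorem, some $w\in\mathcal H$ satisfies $\mathcal E(w,\zeta)=\int f\zeta\,d\rho$ for all $\zeta\in\mathcal H$. We call $w$ the *potential* of $f$. It is continuous by (6), and we normalize it to vanish at a point of $\mathbb B$ farthest from $a$.

For $R\ge r$, the values of $w$ on $\{|x-a|\ge R\}$ lie between its extreme values on the connected cap $\{x\in\mathbb B:|x-a|=R\}$. To see this, test with $(\pm w-k)_+1_{\{|x-a|>R\}}$, where $k$ exceeds the maximum of $\pm w$ on the cap.

Testing with $w$ and using (2) gives the first bound below. The second follows from (6) on $B(a,4r)$ and the maximum principle just stated:
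$$\|\nabla w\|_2\lesssim rV(a,r)^{-1/2},\qquad\|w\|_\infty\lesssim r^2/V(a,r). \tag{9}$$

The next lemma handles the singularity of $\rho$.

**Lemma 4.** If $u$ has source $f_0$ in $B(0,R)$, with $R\le1$, then for all $t\le R$,
$$[\nabla u]_{0,t}\lesssim\Theta:=[\nabla u]_{0,R}+R\|f_0\|_\infty .$$

*Proof.* Assume $u_{0,R}=0$. Let $t\le R/8$, and let $f$ be a dipole at $(0,t)$ with potential $w$. Since $V(0,t)=t$, (9) gives $|w|\lesssim t$. Take a cutoff $\eta$ equal to $1$ on $B(0,R/2)$ and supported in $B(0,3R/4)$. Then
$$\int fu\,d\rho=\mathcal E(w,\eta u)=\int f_0\eta w\,d\rho+\int(u\nabla w-w\nabla u)\cdot H^{-1}\nabla\eta\,d\rho .$$
On the support of $\nabla\eta$, the $L^2(\rho)$ norm of $\nabla w$ is $\lesssim tR^{-1/2}$ by (3), and that of $u$ is $\lesssim R^{3/2}\Theta$ by (2). So each term on the right is $\lesssim t\Theta$ in absolute value.

Taking the supremum over dipoles shows that the mean of $|u-u_{0,t}|$ on $B(0,t)$ is $\lesssim t\Theta$. For $0<|y|\le R/16$, use this with $t=2|y|$, and apply (4) and then (3) inside $B(y,|y|/2)$. This gives $[\nabla u]_{y,|y|/8}\lesssim\Theta$. Covering dyadic shells proves the lemma for $t\le R/16$, and doubling covers larger $t$. ∎

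Consequently **(8) holds on every ball with $R\le2$**. If $|x|\ge R/8$, pass to the plain ball $B(x,R/16)$. Otherwise, Lemma 4 on $B(0,R/2)$ gives $[b]_{x,t}\lesssim[b]_{x,R}$ for $|x|/2\le t\le R$, and Lemma 3 applies below the radius $|x|/2$.

**Proposition 1.** Let $P\in\mathcal Q_L$, with $\psi$ not necessarily smooth. Let $f$ be a dipole at $(a,r)$ and let $0<s\le r/32$. There are a field $b\in L^2(\rho)$ and a continuous function $\widetilde w$ on $\mathbb B$ such that, with $\beta(x)=[b-b(x)]_{x,2s}$:

- **(a)** $\int f\zeta\,d\rho=\int b\cdot\nabla\zeta\,d\rho$ for all Lipschitz $\zeta$.
- **(b)** For almost every $x$ and all $z\in B(x,s)$,
$$|\widetilde w(z)-\widetilde w(x)-b(x)\cdot(Q(z)-Q(x))|\lesssim\beta(x)|z-x|.$$
- **(c)** $\|\widetilde w\|_\infty\lesssim r^{2-d}$ and $\|\widetilde w\|_2^2\lesssim r^{4-d}\lambda(r)$.
- **(d)** $\int\beta e\,d\rho\lesssim\sqrt{rs}\,\sup_x[e]_{x,r}$ for every non-negative $e\in L^2(\rho)$.
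- **(e)** $[b]_{0,5s}\lesssim1$ and $\int[b]_{x,4s}\,d\rho(x)\lesssim r^2/h_d(r)$.

*Proof.* First let $\psi$ be smooth. Let $w$ be the potential of $f$ and $b$ its flux, so that (a) holds. We use an averaged Taylor polynomial (cf. Dupont and Scott 1980) in the coordinates $Q$:
$$\widetilde w(z)=\int\mathcal K(z,y)\big\{w(y)+b(y)\cdot(Q(z)-Q(y))\big\}d\rho(y),\qquad\mathcal K(z,y)=\frac{(s-|z-y|)_+}{\int(s-|z-y'|)_+\,d\rho(y')}.$$

*Part (b).* Put $p=b(x)$ and $u=w-p\cdot Q-c_0$, with $c_0$ chosen so that $u_{x,2s}=0$. Then $\nabla u=H(b-p)$, so $[u]_{x,2s}\lesssim s\beta(x)$ by (2). Moreover,
$$\widetilde w(z)-p\cdot Q(z)-c_0=\int\mathcal K(z,y)\big\{u(y)+(b(y)-p)\cdot(Q(z)-Q(y))\big\}d\rho(y).$$
For $z\in B(x,s)$, the kernel is supported in $B(x,2s)$, is $\lesssim1/V(x,2s)$, and has Lipschitz constant $\lesssim1/(sV(x,2s))$ in $z$. The right side therefore has Lipschitz constant $\lesssim\beta(x)$ on $B(x,s)$.

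*Decay of the flux.* Let $r\le R\le2$, and let $\Xi\in L^2(\rho)$ be a vector field vanishing on $B(a,R)$. Solve $\mathcal E(u,\zeta)=\int\Xi\cdot\nabla\zeta\,d\rho$ for all $\zeta\in\mathcal H$. Then $\|\nabla u\|_2\lesssim\|\Xi\|_2$, and $u$ has source $0$ in $B(a,R)$. By (2) and (8),
$$\int\Xi\cdot\nabla w\,d\rho=\int fu\,d\rho\lesssim r[\nabla u]_{a,r}\lesssim R(r/R)^\alpha V(a,R)^{-1/2}\|\Xi\|_2 .$$
Hence
$$\|b\,1_{\{|x-a|\ge R\}}\|_2\lesssim R(r/R)^\alpha V(a,R)^{-1/2}. \tag{10}$$

Put $R_0=\max(2r,|a|/2)$ and apply Lemma 4 on $B(0,R_0)$. If $|a|\ge4r$, the source vanishes there and we use (10). Otherwise $V(a,r)\asymp r$ and we use (9). In both cases,
$$[b]_{0,t}\lesssim(r/R_0)^\alpha\le1\qquad(t\le R_0). \tag{11}$$

*Part (c).* For $R\ge2r$, cover the cap $\{|x-a|=R\}$ by boundedly many balls $B(y,R/4)$ centered on it. By (6) and (10), the oscillation of $w$ on the cap is $\lesssim R^2(r/R)^\alpha/V(a,R)$. With the maximum principle, the normalization and (9), this gives
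$$|w(x)|\lesssim\frac{R_x^2\,(r/R_x)^\alpha}{V(a,R_x)},\qquad R_x:=r+|x-a| .$$
The same bound holds for $\widetilde w$, because (3) gives $|\widetilde w(x)|\lesssim\sup_{B(x,2s)}(|w|+s^2|f|)$. Since $V(a,R)\gtrsim R^d$, we obtain $\|\widetilde w\|_\infty\lesssim r^{2-d}$ and
$$\|\widetilde w\|_2^2\lesssim\sum_{j\ge0:\ R=2^jr\le3}R^{4-d}(r/R)^{2\alpha}\lesssim r^{4-d}\lambda(r).$$
The last step uses $\alpha=1$ for $d=2$ and $2\alpha>4-d$ for $d\ge3$.

*Part (d).* Let $B(x,t)$ be plain, with $s\le t/8$. Integrating $Db$ along segments in the convex set $B(x,t/2)$ and using (7) gives
$$[\beta]_{x,t/4}\lesssim s[Db]_{x,t/2}\lesssim\frac st\Big([b]_{x,t}+t\|f\|_{L^\infty(B(x,t))}\Big). \tag{12}$$

For $|x|\ge r$, put $t=t(x)=\frac14\min(|x|,R_x)\ge r/4$. We claim that
$$V(x,t)\Big([b]_{x,t}+t\|f\|_{L^\infty(B(x,t))}\Big)\lesssim t\,(r/t)^\alpha. \tag{13}$$
The term with $f$ vanishes unless $R_x<3r$, and then $t\asymp r$ and $V(x,t)\asymp V(a,r)$, which suffices. For the term with $b$ there are two cases.

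- If $|x|\le R_0/2$, then $t=|x|/4$ and $V(x,t)\asymp t$. Apply (11) at radius $2|x|$.
- Otherwise $R_x\le6|x|$, so $t\asymp R_x$ and $V(x,t)\asymp V(a,R_x)$. Apply (9) if $R_x\le4r$, and (10) with $R=R_x/2$ if not.

The set $\{k\le t(x)<2k\}$ lies in $B(0,8k)\cup B(a,8k)$. So $\{|x|\ge r\}$ is covered by balls $B(x_i,t_i/4)$, where $t_i=t(x_i)$, with boundedly many $t_i$ in each dyadic range. Write $E=\sup_x[e]_{x,r}$. By Cauchy–Schwarz on each ball, (12) and (13),
$$\int_{|x|\ge r}\beta e\,d\rho\lesssim sE\sum_i(r/t_i)^\alpha\lesssim sE .$$

On $B(0,2r)$ we have $|f|\lesssim1/r$. So (11) and (12) give $[\beta]_{x,|x|/8}\lesssim s/|x|$ for $16s\le|x|\le r$. Also $\int_{B(0,16s)}\beta^2d\rho\lesssim s$, by (11) and $\beta(x)\le|b(x)|+[b]_{x,2s}$. Summing over dyadic shells gives $\int_{B(0,r)}\beta^2d\rho\lesssim s$. Hence $\int_{B(0,r)}\beta e\,d\rho\lesssim\sqrt{rs}\,E$, which proves (d).

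*Part (e).* The first bound is (11). For the second, use the same cover, with Cauchy–Schwarz and Fubini on each ball:
$$\int[b]_{x,4s}\,d\rho\lesssim r[b]_{0,2r}+\sum_iV(x_i,t_i)[b]_{x_i,t_i}\lesssim r+\sum_it_i(r/t_i)^\alpha .$$
This is $\lesssim r\log(1/r)$ if $\alpha=1$, and $\lesssim r^\alpha$ if $\alpha<1$. In each dimension it is $\lesssim r^2/h_d(r)$.

*Removing smoothness.* Dilate and mollify $\psi$ to get smooth $\psi_k$ with the same Hessian bounds, with $Q_k\to Q$ uniformly and $H_k\to H$ almost everywhere along a subsequence. Let $w_k$ and $w$ be the corresponding solutions for $f$. Subtracting their equations gives
$$\|\nabla(w_k-w)\|_2\lesssim\|(H_k^{-1}-H^{-1})\nabla w\|_2\to0 .$$
The $w_k$ are uniformly bounded by (9). After passing to a subsequence and adding a constant to $w$, we have $w_k\to w$ in $\mathcal H$. Then $b_k\to b$ and $\beta_k\to\beta$ in $L^2(\rho)$, and $\widetilde w_k\to\widetilde w$ uniformly. So (c), (d) and (e) pass to the limit. Parts (a) and (b) did not use smoothness. ∎

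### A.4 The Good Event

The points $Z_i=Q^{-1}(X_i)$ are i.i.d. with law $\rho$. Let $\nu$ be their empirical measure. We will fix $\sigma\le\frac12$, then $K\ge4$, then a small $\tau>0$, all depending only on $d$ and $L$. Constants in $\lesssim$ do not depend on these three numbers.

For each $s=2^j\varepsilon<8$ with $j\ge1$, put $r=Ks$ and impose two conditions.

**(G1)** Fix the Voronoi partition of $\mathbb B$ generated by a maximal $\tau s$-separated set. Each cell $W$ has diameter at most $2\tau s$ and mass $\gtrsim(\tau s)^d$. We require $|\nu(W)-\rho(W)|\le\tau\rho(W)$ for every cell.

**(G2)** If $r\le1/20$, fix a maximal $\sigma r$-separated set $\mathcal N\subset\mathbb B$. For $y,y'\in\mathcal N$ with $|y-y'|\le9r$, the function
$$f=c_d\,\sigma^d\left(\frac{1_{B(y,\sigma r)}}{V(y,\sigma r)}-\frac{1_{B(y',\sigma r)}}{V(y',\sigma r)}\right)$$
is a dipole at $(y,10r)$ for a suitable $c_d>0$. Let $\widetilde w$ be given by Proposition 1 for this dipole and this $s$. We require $|\int\widetilde w\,d(\nu-\rho)|\le\tau s^2$.

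These are at most $C\varepsilon^{-2d}$ requirements, each on a non-random function. By Bernstein's inequality and Proposition 1(c), each fails with probability at most $2\exp(-c\,n\varepsilon^d/\lambda(\varepsilon))$. Here $c$ and $C$ may depend on $\sigma,K,\tau$. So all of them hold with probability at least $1-\delta$ once $n\ge C'n_d(\varepsilon,\delta)$. From now on we fix a sample for which they hold.

### A.5 Excluding a Large Displacement

Let $W_\infty(\mu,\rho)\le h:=\tau^dh_d(\varepsilon)$, and let $\pi$ be an optimal coupling of $\mu$ and $P_n$. Put
$$\Gamma=\{(g,z):(g,Q(z))\in\operatorname{spt}\pi\},\qquad\omega=\max_\Gamma|g-z| .$$
Suppose, for a contradiction, that $\omega>\varepsilon$. Choose the scale $s$ of A.4 with $s/4<\omega\le s/2$, and let $r=Ks$. Note that $h\le\tau^ds$.

Glue the couplings to get a random triple $(\mathsf x,\mathsf g,\mathsf z)$ with $\mathsf x\sim\rho$, $|\mathsf x-\mathsf g|\le h$ and $(\mathsf g,Q(\mathsf z))\sim\pi$. Then $\mathsf z\sim\nu$ and $|\mathsf z-\mathsf x|<s$. Take $\widehat\psi$ from (1) and define
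$$v=\widehat\psi-\psi,\qquad e_0(x)^2=\mathbb E\big[|\mathsf z-\mathsf x|^2\mid\mathsf x=x\big],\qquad e_1(x)=\operatorname{diam}\bigcup_{|y-x|\le h}\partial\widehat\psi(y).$$
Let $e=e_0+e_1$ and $E=\sup_a[e]_{a,r}$. Since $Q(\mathsf z)\in\partial\widehat\psi(\mathsf g)$, almost surely
$$|\nabla v(\mathsf x)-(Q(\mathsf z)-Q(\mathsf x))|\le e_1(\mathsf x). \tag{14}$$
In particular, $|\nabla v|\lesssim e$ almost everywhere.

**Step 1: a lower bound on $E$.** We use monotonicity as in Bouchitté, Jimenez and Rajesh (2007). Let $x,z,z'\in\mathbb B$ and $m=(x+z)/2$. Suppose that $y,y'\in\mathbb R^d$ satisfy $Q(z)\in\partial\widehat\psi(y)$ and $Q(z')\in\partial\widehat\psi(y')$. Then
$$\max\{|y-x|,|y'-m|,|z'-m|\}\le\kappa\quad\Longrightarrow\quad|x-z|\le8L^2\kappa. \tag{15}$$
Indeed, with $l=|z-m|$,
$$0\le(Q(z)-Q(z'))\cdot(y-y')\le-l^2/L+3L\kappa l+2L\kappa^2,$$
which forces $l\le4L^2\kappa$.

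Every $m\in\mathbb B$ has a pair $(y',z')\in\Gamma$ with $|y'-m|\le h$ and $|z'-m|\le s$. Also, $\partial\widehat\psi(y)$ is the convex hull of the sample points it contains. So (15) with $\kappa=4s$ gives
$$|p-Q(x)|\lesssim s\qquad\text{for }x\in\mathbb B,\ |y-x|\le4s,\ p\in\partial\widehat\psi(y). \tag{16}$$
Thus $v$ has Lipschitz constant $\lesssim s$ on $\mathbb B$, and $e\lesssim s$.

Now take $(g,z)\in\Gamma$ with $|g-z|=\omega$, and use (15) with $x=y=g$, $(y',z')=(\mathsf g,\mathsf z)$ and $\kappa=s/(32L^2)$. For small $\tau$ we have $h\le\kappa/2$. Since $\omega>8L^2\kappa$, we must have $|\mathsf z-\mathsf x|>\kappa/2$ whenever $\mathsf x\in B(m,\kappa/2)$. By doubling,
$$K^{-d}s^2\lesssim E^2\lesssim s^2. \tag{17}$$

**Step 2: the grid error.** Let $\mathcal A$ denote Lebesgue averaging over full Euclidean balls of radius $3h$. Then
$$e_1\lesssim h^{-1}(\mathcal A\widehat\psi-\widehat\psi).$$
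To check this at $x$, subtract an affine function so that $\widehat\psi\ge0=\widehat\psi(x)$. Subgradients at points within $h$ of $x$ have norm at most $h^{-1}\sup_{|y-x|\le2h}\widehat\psi(y)$. By Jensen's inequality, this supremum is at most $3^d\mathcal A\widehat\psi(x)$.

Fix $x\in\mathbb B$. Take a smooth $\chi\ge0$ that equals $1$ within distance $3s$ of $x$, vanishes beyond distance $7s/2$, and has $|D^2\chi|\lesssim s^{-2}$. Then $|\mathcal A\chi-\chi|\lesssim h^2/s^2$. By (16), $\widehat\psi$ differs from an affine function by $\lesssim s^2$ within distance $4s$ of $x$. Moving $\mathcal A$ onto $\chi$ gives
$$\int_{|y-x|\le3s}e_1\,dy\lesssim h^{-1}\int\chi\,(\mathcal A\widehat\psi-\widehat\psi)\,dy\lesssim hs^d .$$
It follows that
$$\int_{B(x,s)}e_1\,d\rho\lesssim hV(x,s)\quad(|x|\ge2s),\qquad\int_{B(0,3s)}e_1\,d\rho\lesssim\tau s^2. \tag{18}$$
For the second bound, use $e_1\lesssim s$ on $B(0,\tau s)$, and bound the density by a multiple of $(\tau s)^{1-d}$ outside it. Since $e_1\lesssim s$, (18) also gives $\sup_a[e_1]_{a,r}^2\lesssim\tau s^2$.

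**Step 3: an energy inequality.** Because $Q(\mathsf z)\in\partial\widehat\psi(\mathsf g)$,
$$v(\mathsf z)-v(\mathsf g)\ge\psi(\mathsf g)-\psi(\mathsf z)-Q(\mathsf z)\cdot(\mathsf g-\mathsf z)\ge\frac{|\mathsf z-\mathsf g|^2}{2L}.$$
Hence $v(\mathsf z)-v(\mathsf x)\ge|\mathsf z-\mathsf x|^2/(2L)-Csh$.

Fix $a\in\mathbb B$. Let $\eta$ be a $1/r$-Lipschitz cutoff equal to $1$ on $B(a,2r)$ and to $0$ outside $B(a,3r)$. Put $\zeta=\eta\,(v-v_{a,4r})$. It has size $\lesssim rs$ and Lipschitz constant $\lesssim s$, so (G1) gives
$$\mathbb E[\zeta(\mathsf z)-\zeta(\mathsf x)]=\int\zeta\,d(\nu-\rho)\lesssim K\tau s^2V(a,r).$$
On the other hand,
$$\zeta(\mathsf z)-\zeta(\mathsf x)=\eta(\mathsf z)\big(v(\mathsf z)-v(\mathsf x)\big)+\big(\eta(\mathsf z)-\eta(\mathsf x)\big)\big(v(\mathsf x)-v_{a,4r}\big).$$
Here $\eta(\mathsf z)=1$ when $\mathsf x\in B(a,r)$, and both terms vanish when $\mathsf x\notin B(a,4r)$. Take expectations, apply Cauchy–Schwarz to the last term, and add the bound on $e_1$ from Step 2:
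$$E^2\lesssim\frac Er\,\sup_a\,[v-v_{a,4r}]_{a,4r}+K\tau s^2. \tag{19}$$

If $r>1/20$, then $V(a,r)\gtrsim1$, and the same computation with $\eta\equiv1$ gives $E^2\lesssim K\tau s^2$. In that case we go directly to Step 5.

**Step 4: the oscillation of $v$.** Let $r\le1/20$, and let $f$ be a dipole from (G2), with its $b$, $\widetilde w$ and $\beta$. Note that $|b(x)|\le\beta(x)+[b]_{x,2s}$. By Proposition 1(a), (b) and (14),
$$\Big|\int fv\,d\rho-\int\widetilde w\,d(\nu-\rho)\Big|\lesssim\int(\beta e_0+|b|e_1)\,d\rho\le\int\beta e\,d\rho+\int[b]_{x,2s}\,e_1(x)\,d\rho(x).$$
By (d), the first integral on the right is $\lesssim K^{-1/2}rE$.

In the second integral, $B(0,3s)$ contributes $\lesssim[b]_{0,5s}\,\tau s^2\lesssim\tau s^2$. Cover the rest by balls $B(x_i,s)$ of bounded overlap with $|x_i|\ge3s$. For $x,y$ in one such ball, $[b]_{x,2s}\lesssim[b]_{y,4s}$. By (18) and (e), the rest contributes
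$$\lesssim h\int[b]_{y,4s}\,d\rho(y)\lesssim\frac{hr^2}{h_d(10r)}\lesssim K^2\tau s^2,$$
since $h_d$ is increasing and $10r\ge\varepsilon$. With (G2), we conclude that
$$|v_{y,\sigma r}-v_{y',\sigma r}|\lesssim\sigma^{-d}\big(K^{-1/2}rE+K^2\tau s^2\big)\qquad(y,y'\in\mathcal N,\ |y-y'|\le9r).$$

The balls $B(y,\sigma r)$, $y\in\mathcal N$, that meet $B(a,4r)$ cover it with bounded overlap. They lie in $B(a,5r)$, and their centers are within $9r$ of each other. Apply (2) on each of them and use $|\nabla v|\lesssim e$:
$$[v-v_{a,4r}]_{a,4r}\lesssim\sigma rE+\sigma^{-d}\big(K^{-1/2}rE+K^2\tau s^2\big). \tag{20}$$

**Step 5: choice of constants.** Insert (20) into (19) and use $E\lesssim s$. In both ranges of $r$ we obtain
$$E^2\le C_1\big(\sigma+\sigma^{-d}K^{-1/2}\big)E^2+C_1\sigma^{-d}K\tau s^2,$$
with $C_1=C_1(d,L)\ge1$. Take $\sigma=1/(4C_1)$, and then $K$ so large that $C_1\sigma^{-d}K^{-1/2}\le1/4$. This leaves $E^2\le2C_1\sigma^{-d}K\tau s^2$, which contradicts (17) when $\tau$ is small enough.

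Therefore $\omega\le\varepsilon$. Since $Q$ is $L$-Lipschitz, both bounds of the theorem follow.

**The Hölder case.** If $H$ is Hölder continuous, so are its mollifications, uniformly. The Schauder estimate for the conormal problem (Lieberman 2013, Chapter 5) then gives $\sup_{B(x,R/2)}|\nabla u|\le C[\nabla u]_{x,R}$ for solutions with source $0$ on plain balls. So (8) holds with $\alpha=1$ in every dimension. The bound in Proposition 1(e) becomes $r\log(1/r)$, and the rest of the proof is unchanged. ∎

## Appendix B. Proof of Theorem 3

We use the standard $\chi^2$ method for a mixture of alternatives (Ingster and Suslina 2003). Constants now depend on $d$, $L$ and $q$, and $\Delta$ is small.

Fix a smooth $\chi$ equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[1,\infty)$. Define
$$\varphi(x)=\begin{cases}-2\Delta\,x_1\,\chi(|x|/R),\quad R=C_2\Delta,&d\ge3,\\[4pt] -2\Delta\,x_1\,\chi\Big(\dfrac{\log(|x|/R^2)}{\log(1/R)}\Big),\quad R=\Delta^{1/4},&d=2.\end{cases}$$
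Then $\varphi$ is smooth, vanishes for $|x|\ge R$, and has $\partial_1\varphi(0)=-2\Delta$.

For $d\ge3$, we have $|D^2\varphi|\le C(d)/C_2$. For $d=2$, $D^2\varphi$ vanishes outside $R^2\le|x|\le R$ and is $\lesssim\Delta/(|x|\log(1/R))\lesssim\Delta^{1/2}$ there. So for large $C_2$ and small $\Delta$, in both cases,
$$|D^2\varphi|\le1-\frac1L,\qquad\int|\nabla\varphi|^2dx\lesssim\int|D^2\varphi|^2dx\lesssim\frac{\Delta^d}{\lambda(\Delta)} .$$

Place $J\gtrsim R^{-d}\gtrsim\Delta^{-1/2}$ disjoint balls $B_j$ of radius $R$, with centers $a_j$, in the shell $\{q/4\le|x|\le3q/4\}$. Put
$$T_j(x)=x+\nabla\varphi(x-a_j).$$
This is the gradient of a function whose Hessian lies between $L^{-1}I$ and $LI$. It is a diffeomorphism of $\mathbb R^d$ that fixes the complement of $B_j$, so it maps $B_j$ onto itself. The image $\rho_j$ of $U_d$ under $T_j$ belongs to $\mathcal Q_L$ and has quantile map $T_j$.

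Let $P_2$ be $U_d$ translated by $-\Delta(1,\dots,1)$. If $P_1=U_d$, then $M_q=\Delta$. If $P_1=\rho_j$, then evaluation at $a_j$ gives $M_q\le-\Delta$.

Let $p$ be the density of $U_d$, which is smooth and positive on the shell. The likelihood ratio $\ell_j=d\rho_j/dU_d$ equals $1$ outside $B_j$, and on $B_j$ it satisfies
$$|\ell_j(T_jx)-1|=\Big|\frac{p(x)}{p(T_jx)\det DT_j(x)}-1\Big|\lesssim\big(|\nabla\varphi|+|D^2\varphi|\big)(x-a_j).$$
Hence $\int(\ell_j-1)^2dU_d\le\kappa:=C\Delta^d/\lambda(\Delta)$. Since the balls are disjoint, $\int\ell_j\ell_k\,dU_d=1$ for $j\ne k$.

Let $\mathbb P_0$ be the law of the data when $P_1=U_d$. The uniform mixture of the $J$ alternatives has likelihood ratio $\bar\ell=J^{-1}\sum_j\prod_i\ell_j(X_i)$, and
$$\mathbb E_0(\bar\ell-1)^2\le\frac{(1+\kappa)^n-1}{J}\le\frac{\exp(n\kappa)}J .$$

Let $\mathcal R$ be the event that the test rejects. By assumption, $\mathbb P_0(\mathcal R)\le\delta$ and $\mathbb E_0[\bar\ell\,1_{\mathcal R}]\ge1-\delta$. By Cauchy–Schwarz,
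$$\frac12\le1-2\delta\le\mathbb E_0\big[(\bar\ell-1)1_{\mathcal R}\big]\le\sqrt{\frac{\delta\exp(n\kappa)}{J}} .$$
Therefore
$$n\ge\frac1\kappa\log\frac J{4\delta}\gtrsim\frac{\lambda(\Delta)}{\Delta^d}\log\frac1{\Delta\delta}=n_d(\Delta,\delta).\qquad∎$$
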